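# Universality and Undecidability of Moments of Polynomial Stochastic Differential Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact moment estimation asks for closed forms of the moments of a stochastic differential equation (SDE) with polynomial coefficients. We determine what such closed forms would have to express. We consider deterministic initial states for which the moments of all orders are locally bounded in time. We construct a single SDE, of degree at most two, with rational coefficients and scalar noise, that has the following property. Every smooth function $h$ on $[0,\infty)$ with $h(t)=O(e^{-c/t})$ as $t\to0$, for some $c>0$, is *exactly* the mean of the first coordinate for a suitable real initial state. Conversely, every moment is smooth, and it obeys such a bound if its Taylor series at $0$ vanishes. In particular, on any half-line $[t_0,\infty)$ with $t_0>0$, the moments of polynomial SDEs are precisely the smooth functions. We also prove that it is undecidable whether a given moment vanishes identically, and whether it has a closed form that is analytic for $t>0$. This holds for a fixed SDE with integer initial states that violates the pro-solvable condition of Feng, An, Zhan and Xu in only one block of two variables.

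## 1 Introduction

Many questions about a stochastic system are questions about its moments. Mean-square stability, bounds on expected distances, and tail bounds from Markov's inequality are typical examples. When the system is a polynomial SDE, one would therefore like an exact formula for each moment as a function of time.

Feng, An, Zhan and Xu [1] call this the *exact moment estimation* (EME) problem. They solve it for *pro-solvable* SDEs, a block-triangular class whose moments satisfy finite linear ODE systems, and they note that no general framework is available. Their procedure may diverge outside this class. Divergence, however, says little about the moment itself, which could still satisfy a nonlinear differential equation or be expressible by special functions. Two basic questions remain. Which functions occur as moments? Can one recognize the moments that have a closed form?

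In this paper, we answer both questions for *admissible* solutions, that is, solutions from a deterministic initial state whose moments of all orders are locally bounded in time. For the first question, we show that the polynomial structure constrains a moment only near $t=0$. Away from $0$, every smooth function occurs exactly, and one fixed SDE produces all of them. A moment can thus be nowhere analytic, satisfy no algebraic differential equation, or grow faster than any prescribed continuous function. For the second question, we show that undecidability appears after a small relaxation of the pro-solvable condition.

Our main contributions are as follows.

- We show that every moment is smooth, and is $O(e^{-c/t})$ if its Taylor series at $0$ vanishes (Sect. 2). We then show how polynomial SDEs perform an exact sign test in expectation (Sect. 3).
- We give a fixed SDE for which it is undecidable, from an integer initial state, whether the mean of the first coordinate vanishes. Membership in any class of closed forms that contains $0$ and consists of functions analytic for $t>0$ is also undecidable (Sect. 4).
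- We construct a quadratic SDE with scalar noise that realizes, as its real initial state varies, every smooth function that is $O(e^{-c/t})$ at $0$ for some $c>0$. This identifies all moments that share the Taylor series of a given moment (Sect. 5).

**Related work.** Exact moments are available for prob-solvable loops [2], polynomial processes [3] and pro-solvable SDEs [1], in each case through finite linear systems.

The closest universality results are deterministic. Rubel [4] found an algebraic differential equation whose solutions approximate every continuous function, and Bournez and Pouly [5] found a polynomial ODE with this property. Approximation is the most that an ODE can give, because its solutions are analytic and differentially algebraic. Our theorem gives equality. We use [5] as a source of rapidly growing functions. Exact generation of analytic functions in a different model, the extended analog computer, is the subject of [6]. Irregular dependence of expectations on the initial state is studied in [7, 8], whereas our subject is the dependence on time.

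Undecidability is known for the blow-up of polynomial ODEs [9], and the strongest moment invariants of probabilistic loops with branching are uncomputable [10]. In contrast, one can decide whether a polynomial vanishes along a solution of a polynomial ODE with rational data, by computing finitely many Lie derivatives [11]. We show that the stochastic counterpart of this last problem is undecidable, even on a bounded time interval. Other borrowed techniques are credited where they are used.

## 2 Problem Formulation

Smooth means $C^\infty$, with one-sided derivatives at endpoints. The letter $C$ denotes a positive constant that may change from line to line.

**Polynomial SDEs.** We consider
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=\mathbf x\in\mathbb R^n, \tag{1}$$
where $W$ is a Wiener process and the entries of $b$ and $\sigma$ are polynomials. Their largest degree is the *degree* of the SDE. The SDE is *rational* if these polynomials have rational coefficients. The solution is pathwise unique up to its explosion time, and the generator is
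$$\mathcal A=\sum_i b_i\partial_i+\tfrac12\sum_{i,j}(\sigma\sigma^\top)_{ij}\partial_i\partial_j .$$

Following [1], the SDE is *pro-solvable* if its variables split into ordered blocks with the following property. Each drift and diffusion entry of a block is a linear form in that block, with constant coefficients, plus a polynomial in the earlier blocks.

**Definition 1 (Moment function).** An initial state is *admissible* if the solution does not explode and $\sup_{t\le T}\mathbb E|X_t|^p<\infty$ for all $p,T>0$. A *moment function* is a function $m(t)=\mathbb E[X_t^\alpha]$, $t\ge0$, for some polynomial SDE, admissible initial state and multi-index $\alpha$.

Moment functions form a vector space. Indeed, we can run two SDEs side by side and, by Itô's formula, append any polynomial in their states as a new coordinate.

> **Realization problem.** Determine which functions are moment functions.
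>
> **Recognition problem.** Fix a class $\mathcal C$ of closed forms. Given a rational SDE, a rational admissible initial state and $\alpha$, decide whether $\mathbb E[X_t^\alpha]$ belongs to $\mathcal C$.

**Necessary conditions.** Put
$$\mathcal E=\{h\in C^\infty[0,\infty):\ h(t)=O(e^{-c/t})\text{ as }t\downarrow0,\text{ for some }c>0\}.$$

**Proposition 1.** *Let $\mathbf x$ be admissible, let $f$ be a polynomial, and put $m(t)=\mathbb E f(X_t)$. Then $m$ is smooth and $m^{(k)}(0)=\mathcal A^kf(\mathbf x)$ for all $k\ge0$. If all these numbers vanish, then $m\in\mathcal E$.*

*Proof.* By admissibility, the stochastic integral in Itô's formula for $f(X_t)$ is a martingale. Hence $m(t)=f(\mathbf x)+\int_0^t\mathbb E\,\mathcal Af(X_s)\,ds$, with a locally bounded integrand. Applying this to $\mathcal Af,\mathcal A^2f,\dots$ proves the first claim.

For the second claim, translate so that $\mathbf x=0$. Let $\tau$ be the exit time from the unit ball and put $p(t)=P(\tau\le t)$. The coefficients are bounded on the ball, so the exponential martingale inequality gives $p(t)=O(e^{-c/t})$ for some $c>0$.

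Let $M_k$ be the sum of the absolute values of the coefficients of $\mathcal A^kf$. It bounds $|\mathcal A^kf|$ on the ball. On polynomials of degree $d$, the operator $\mathcal A$ multiplies this norm by at most $C(1+d)^2$, and it raises the degree by at most a constant. Thus $M_k\le C_1^{k+1}(k!)^2$ for some $C_1$.

Put $u_k(t)=\mathbb E\,\mathcal A^kf(X_{t\wedge\tau})$. Since $u_k(0)=0$, Dynkin's formula gives
$$|u_k(t)|\le\int_0^t\big(|u_{k+1}(s)|+M_{k+1}\,p(s)\big)\,ds .$$
Iterating $N$ times, we obtain
$$|u_0(t)|\le \frac{M_Nt^N}{N!}+p(t)\sum_{k=1}^N\frac{M_kt^k}{k!}.$$
Take $N=\lfloor 1/(eC_1t)\rfloor$. For $k\le N$ we have $M_kt^k/k!\le C_1(C_1tk)^k\le C_1e^{-k}$, so $|u_0(t)|\le C(e^{-N}+p(t))$. Finally, $|m(t)-u_0(t)|\le C\,p(t)^{1/2}$ for $t\le1$, by the Cauchy–Schwarz inequality and admissibility. ∎

## 3 Reduction of Moment Realization to Gaussian Integrals

In this section, we show that a large class of Gaussian integrals are moment functions. We then evaluate the integral on which both main results rest.

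The following notion is a variant of the generable functions of [5, 12]. Appending such functions as states is a familiar way to make a stochastic system polynomial, see, e.g., [13].

**Definition 2 (Chain).** Let $\Omega$ be an open subset of $\mathbb R^d$ or an interval. A *chain* on $\Omega$ is a smooth map $F=(F_1,\dots,F_N)$ such that $\partial_jF=p_j(F)$ for each coordinate direction $j$, where the $p_j$ are polynomial maps with rational coefficients. The $F_i$ are its *members*, and $(p_j)_j$ is its *signature*.

By the chain rule, we may adjoin any of the following to a chain $F$:

- a real constant, a coordinate function of $\Omega$, or a polynomial in $F$ with rational coefficients;
- for a member $f$, the function $e^f$, the function $\tanh f$, or the pair $(\cos f,\sin f)$;
- $1/f$ if $f$ has no zero, and the pair $(1/f,\log f)$ if $f>0$;
- $G\circ f$, where $G$ is a chain on an interval containing the range of $f$;
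- when $\Omega$ is an interval, a solution $G$ of $G'=q(F,G)$, where $q$ is polynomial with rational coefficients.

In every case, the new signature depends only on the operation and the old signatures. In particular, *it does not depend on the values of the adjoined constants*. Complex-valued functions are handled through their real and imaginary parts.

**Lemma 1.** *Let $U$ solve a rational SDE, and let $\Xi_t$ be the image of $U_t$ under a polynomial map with rational coefficients. Let $F$ be a chain on an open set that almost surely contains $\Xi_t$ for all $t\ge0$. Then $(U_t,F(\Xi_t))$ solves a rational SDE driven by the same Wiener process. This SDE depends on $F$ only through its signature.*

*Proof.* The first and second derivatives of $F$ are polynomials in $F$ determined by the signature. Apply Itô's formula. ∎

**Lemma 2 (Degree reduction).** *Let (1) be rational of degree at most $d$, where $d\ge1$. Then $(X^\beta)_{1\le|\beta|\le2d}$ solves a rational SDE of degree at most two that does not depend on the initial state.*

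*Proof.* The drift and diffusion coefficients of $X^\beta$ have degree at most $4d$. Every nonconstant monomial of that degree is a product of at most two of the new coordinates. ∎

Members of chains are analytic, so they cannot test a sign exactly. Their expectations can. Define
$$\chi(u)=\frac{\pi}{u}\,e^{-1/u}\quad(u>0),\qquad \chi(u)=0\quad(u\le0).$$

**Lemma 3 (Exact sign test).** *Let $R$ be exponentially distributed with mean $\mu>0$. Let $a\in\mathbb C$ satisfy $\operatorname{Re}a\ge0$ and $\operatorname{Im}a>0$, and put $c=1+\mu a$. Then, for every real $y$,*
$$\operatorname{Im}\,\mathbb E\left[\frac{c\,e^{-aR}}{1-ycR}\right]=\chi(\mu y).$$

*Proof.* After the substitution $\zeta=cR$, the expectation becomes
$$J(c)=\frac1\mu\int_{c\cdot[0,\infty)}\frac{e^{-\zeta/\mu}}{1-y\zeta}\,d\zeta ,$$
and its complex conjugate is $J(\bar c)$. The integrand decays exponentially in the sector between the two rays. If $y\le0$, it has no pole there, so $J(c)=J(\bar c)$. If $y>0$, it has a simple pole at $1/y$, and the residue theorem gives $J(\bar c)-J(c)=-2\pi i\,e^{-1/(\mu y)}/(\mu y)$. ∎

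This is the classical Stokes jump of Euler's series $\sum_k k!\,(\mu y)^k$, see [14]. What matters here is the choice $c=1+\mu a$. It keeps $1/\mu$ out of the random variable, so the identity can be used when $\mu$ starts from $0$, as the variance of a Wiener process does.

**Example 1.** Let $W$ be planar and put $R_t=|W_t|^2/2$, which is exponential with mean $t$. Consider
$$X^{(1)}_t=\operatorname{Im}\frac{(1+it)\,e^{-iR_t}}{1-(t-1)(1+it)R_t}.$$
The denominator has real part at least $1$ for $t\le1$, and modulus at least $t/\sqrt{1+t^2}$ for all $t$. By Lemma 1, $X^{(1)}$ is a coordinate of an admissible solution of a rational SDE. By Lemma 3, its mean is $\chi(t(t-1))$. This moment is zero on $[0,1]$ and positive afterwards.

## 4 Undecidability Beyond Pro-Solvable SDEs

We let the Wiener process search for an integer zero of a polynomial, and we use Lemma 3 to report a success.

By the Davis–Putnam–Robinson–Matiyasevich theorem [15], there is a polynomial $P\in\mathbb Z[e,k_1,\dots,k_\nu]$ such that, for $e\in\mathbb N$, the equation $P(e,\mathbf k)=0$ has a solution in $\mathbb Z^\nu$ if and only if the $e$-th Turing machine halts. The next lemma follows Richardson [16], with the constant $\pi$ removed in the spirit of Laczkovich [17].

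**Lemma 4.** *There is a sum of squares $Q(e,\mathbf w,\mathbf s)$ of integer polynomials, with $\mathbf w,\mathbf s\in\mathbb R^{\nu+1}$, that has the following properties. Here $\sin\mathbf w$ is taken componentwise.*

1. *If machine $e$ halts, then $Q(e,\mathbf w,\sin\mathbf w)<1/2$ for some $\mathbf w$.*
2. *Otherwise, $Q(e,\mathbf w,\sin\mathbf w)\ge1$ for all $\mathbf w$.*

*Proof.* Let $d\ge1$ bound the degree of $P$, and put $\tilde P(e,\mathbf w)=w_0^dP(e,w_1/w_0,\dots,w_\nu/w_0)$. Let $K=C(1+e^2+|\mathbf w|^2)^C$, where the integer $C\ge2$ is so large that $|\nabla_{\mathbf w}\tilde P(e,\mathbf w')|\le K/2$ whenever $|\mathbf w'-\mathbf w|\le1$. Define
$$Q=4(w_0-3)^2+\tilde P^2+K^2\sum_{j=0}^\nu s_j^2 .$$
If $P(e,\mathbf k)=0$, then $\mathbf w=(\pi,\pi\mathbf k)$ gives $Q=4(\pi-3)^2<1/2$.

Conversely, suppose $Q(e,\mathbf w,\sin\mathbf w)<1$, and let $\mathbf w^*$ be a point of $\pi\mathbb Z^{\nu+1}$ nearest to $\mathbf w$. Since $|w_0-3|<1/2$, we have $\mathbf w^*=(\pi,\pi\mathbf k)$ with $\mathbf k\in\mathbb Z^\nu$. Moreover, $|\mathbf w-\mathbf w^*|\le\frac\pi2|\sin\mathbf w|<2/K\le1$. Therefore $\pi^d|P(e,\mathbf k)|=|\tilde P(e,\mathbf w^*)|<2$, and the integer $P(e,\mathbf k)$ is zero. ∎

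**Theorem 1 (Undecidability).** *There are a rational SDE, all of whose initial states are admissible, and a computable sequence of integer initial states $\mathbf x_e$ such that the mean $m_e(t)$ of the first coordinate, started from $\mathbf x_e$, satisfies the following.*

1. *If machine $e$ does not halt, then $m_e\equiv0$.*
2. *If machine $e$ halts, then $m_e=0$ on $[0,1]$ and $m_e>0$ on $[2,\infty)$.*

*The SDE has three blocks. The first and third satisfy the pro-solvable condition. The second has two variables and is linear in them, with coefficients that are polynomials in the first block.*

*Proof.* The first block $Y$ consists of a constant $e$, the time $t$, independent Wiener processes $w_0,\dots,w_\nu,B_1,\dots,B_4$, and the pairs $(\cos w_j,\sin w_j)$. By Itô's formula, it solves an SDE of degree one. Define the following polynomials in $Y$, with $Q$ as in Lemma 4:
$$R_1=\tfrac12(B_1^2+B_2^2),\qquad R_2=\tfrac12(B_3^2+B_4^2),\qquad a=Q+i,\qquad c=1+ta,$$
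$$g=\operatorname{Re}(c^2)=(1+tQ)^2-t^2,\qquad \Psi=-a(R_1+R_2)-g\,c^2R_1R_2 .$$

The second block consists of the real and imaginary parts of $Z=e^{\Psi(Y)}$. It solves
$$dZ=Z\Big(p_0(Y)\,dt+\sum_kp_k(Y)\,dW^{(k)}\Big)$$
for polynomials $p_k$ over $\mathbb Q(i)$. The third block is the output $X^{(1)}=\operatorname{Im}(c^2Z)$, whose drift and diffusion are polynomials in $(Y,Z)$. In the initial state $\mathbf x_e$, the constant equals $e$, the cosines and $Z$ equal $1$, and all other coordinates are $0$.

We have $\operatorname{Re}\Psi=-Q(R_1+R_2)-g^2R_1R_2\le0$ for all real values of the variables in $Y$. From an arbitrary initial state, $Z_t=Z_0e^{\Psi(Y_t)-\Psi(Y_0)}$ is therefore bounded, and $X^{(1)}$ differs from $\operatorname{Im}(c^2Z)$ by a constant. Hence every initial state is admissible.

Now start from $\mathbf x_e$ and fix $t>0$. The variables $R_1$ and $R_2$ are exponential with mean $t$, and $\mathbf w,R_1,R_2$ are independent. For $\operatorname{Re}\lambda\ge0$ we have $\mathbb Ee^{-\lambda R_2}=(1+t\lambda)^{-1}$. The choice $\lambda=a+gc^2R_1$ gives $1+t\lambda=c(1+tgcR_1)$, so
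$$\mathbb E[c^2Z\mid\mathbf w,R_1]=\frac{c\,e^{-aR_1}}{1+tg\,cR_1}.$$
Lemma 3, with $\mu=t$ and $y=-tg$, now yields
$$m_e(t)=\mathbb E\,\chi(-t^2g).$$

The integrand is nonnegative, and it is positive exactly when $t(1-Q)>1$. This never happens if $t\le1$, or if machine $e$ does not halt. If the machine halts, then $Q<1/2$ on a nonempty open set of values of $\mathbf w$. This set has positive probability, and on it $t(1-Q)>1$ for every $t\ge2$. ∎

**Corollary 1.** *Let $\mathcal C$ be any class of functions on $[0,\infty)$ that contains $0$ and whose members are analytic on $(0,\infty)$. Then the recognition problem for $\mathcal C$ is undecidable. Moreover, no sound proof system with a recursively enumerable set of theorems proves all true statements of the form "$m_e(t)=0$ for $0\le t\le2$".*

*Proof.* If machine $e$ halts, then $m_e$ is not analytic on $(0,\infty)$. Hence both properties hold exactly when machine $e$ does not halt. The set of such $e$ is not recursively enumerable. ∎

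*Remark 1.* The corollary applies to $\mathcal C=\{0\}$, to the exponential polynomials produced in [1], and to the components of global solutions of polynomial ODEs. In particular, it is undecidable whether a moment, from a given initial state, is a component of a solution of some finite linear ODE system with constant coefficients. Note also that $(\mathcal A^kx_1)(\mathbf x_e)=0$ for all $k$ and $e$, by Proposition 1. The stochastic analogue of the Lie derivative test of [11] is thus unsound, even if all derivatives are checked and all moments are finite.

## 5 A Universal SDE

In this section, we prove the converse of Proposition 1. After a normalization, we write the target as an integral
$$\int_0^\infty z_1(r)\cos\big(z_2(r)\,e^{-t}\big)\,e^{-r}\,dr,$$
where $z$ solves a fixed polynomial ODE (Sects. 5.1–5.3). We then turn this integral into an expectation (Sect. 5.4).

Two difficulties have to be overcome. The representation must be exact, although analytic dynamics read the digits of their initial state only approximately. Also, admissibility requires every coordinate of $z$ to grow subexponentially, however slowly the Fourier transform of the smooth target decays.

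### 5.1 Fast and Slow Functions

We use the following consequence of [5, Thm. 1.3].

**Theorem 2 (Bournez and Pouly [5]).** *There is a polynomial map $p$ with rational coefficients such that, for every continuous $f:\mathbb R\to\mathbb R$, the equation $\gamma'=p(\gamma)$ has a solution on $\mathbb R$ with $|\gamma_1-f|\le1$.*

In particular, $\gamma_1$ can be made to dominate any locally bounded function on $[0,\infty)$.

**Lemma 5.** *The functions $D$ and $\rho$ below can be chosen as members of chains whose signatures do not depend on $h$ or $\psi$.*

1. *For every $h\in C^\infty[0,\infty)$, there is $D:\mathbb R\to\mathbb R$ such that $he^{-D}$ and each of its derivatives are $O(e^{-t^2/2})$ as $t\to\infty$.*
2. *For every $\psi:[1,\infty)\to\mathbb R$ tending to $\infty$, there is an increasing bijection $\rho$ of $[1,\infty)$ with $\rho(s)\le\psi(s)$ for all large $s$. All members of its chain are $O(s)$.*

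*Proof.* (1) Choose $\gamma$ with $\gamma_1(t)\ge1+t+\max_{k\le t}|h^{(k)}(t)|$ for $t\ge0$, and put $D=1+|\gamma|^2$. Then $D\ge t^2$, and $|h^{(k)}|\le D$ for $t\ge k$. Each derivative of $D$ is a polynomial in $\gamma$, so it is bounded by a constant times a power of $D$. Each derivative of $he^{-D}$ is therefore $O(D^Ce^{-D})=O(e^{-t^2/2})$.

(2) Put $f(v)=1+2\sup(\{1\}\cup\{s:\psi(s)<v\})$, which is finite and nondecreasing. Choose $\gamma$ with $\gamma_1\ge f$ on $[0,\infty)$. Let $\rho$ be the inverse of
$$v\mapsto1+\int_1^v\big(1+|p(\gamma(x))|^2\big)\,dx .$$
Then $\rho'=(1+|p(\gamma\circ\rho)|^2)^{-1}\le1$ and $|(\gamma\circ\rho)'|\le1/2$. Thus $(\rho,\rho',\gamma\circ\rho)$ is a chain of size $O(s)$. For large $s$ we have $f(\rho(s))\le\gamma_1(\rho(s))\le2s$. By the definition of $f$, this excludes $\psi(s)<\rho(s)$. ∎

### 5.2 Reading Signs from the Initial State

We next build a bounded signal that can be steered through its initial value. It uses Branicky's alternating update [18] to iterate an expanding map. For a constant $\Lambda$, put $\lambda_\pm(s)=\exp(\Lambda(\pm2\sin2\pi s-1))$. Given an integer $s_*\ge1$ and $a\in[-1,1]$, let $(u_a,v_a)$ solve
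$$u'=\lambda_+\cdot(\sin(20\pi v)-u),\qquad v'=\lambda_-\cdot(u-v),\qquad (u,v)(s_*)=(0,a). \tag{2}$$
The square $[-1,1]^2$ is forward invariant. The signal is
$$S_a(s)=\tanh(s\,v_a(s))\,\big(1+\tanh(s\sin2\pi s)\big),\qquad |S_a|\le2 .$$

**Lemma 6 (Steering).** *There are absolute constants $\Lambda$, $C$ and $\theta\in(0,1)$ with the following property. For every $s_*$, there is a family of nonempty compact intervals, called cells, each with an integer level $n\ge s_*$. The interval $[-1,1]$ is a cell of level $s_*$, and every cell $I$ of level $n$ satisfies the following.*

1. *Its length is at most $2^{1-(n-s_*)}$.*
2. *For every measurable $B:[n,16n]\to[-1,1]$, there is a cell $I'\subset I$ of level $16n$ such that*
$$\Big|\int_n^s(S_a-B)\Big|\le C\qquad(a\in I',\ n\le s\le16n).$$
3. *If $n\ge2s_*$, $a,a'\in I$, and $\omega:[0,\infty)\to[0,1]$ is nonincreasing, then*
$$\int_{s_*}^n|S_a-S_{a'}|\,\omega\le C\big(2^{-n/8}+\omega(\theta n)\big).$$

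*Proof.* Put $\epsilon=e^{-\Lambda}$. Fix $\Lambda$ so large that $\exp(-\int_0^{1/2}\lambda_+)\le\epsilon$ and $(20\pi+5)\epsilon\le0.1$.

*One period.* On $[n,n+\frac12]$ we have $\lambda_-\le\epsilon$, so $|v(s)-v(n)|\le\epsilon$. By variation of constants, $u(n+\frac12)$ is a weighted average of $u(n)$, with weight at most $\epsilon$, and of the values $\sin(20\pi v(s))$. It is therefore within $(20\pi+2)\epsilon$ of $\sin(20\pi v(n))$. The same argument on the second half-period gives $|v(n+1)-u(n+\frac12)|\le3\epsilon$. Hence
$$|v(n+1)-\sin(20\pi v(n))|\le0.1. \tag{3}$$

*The cells.* To each word $(b_j)_{s_*\le j<n}$ of signs we assign a cell of level $n$ whose image under $a\mapsto v_a(n)$ contains $[-0.6,0.6]$. The empty word receives $[-1,1]$.

Suppose that a cell $I$ of level $n$ and a further sign $b_n$ are given. By continuity, $I$ has two compact subintervals that $a\mapsto b_nv_a(n)$ maps exactly onto $[0.3,0.4]$ and $[0.5,0.6]$, respectively. They are disjoint, and we take the shorter one as the new cell. On it, $\sin(20\pi v_a(n))$ attains both $1$ and $-1$, so (3) gives the covering property at level $n+1$. Each step at least halves the length, which proves item 1.

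If $a$ lies in the cell of $(b_j)$, then $b_jv_a\ge0.2$ on $[j,j+\frac12]$. Since $1-\tanh x\le2e^{-2x}$ for $x\ge0$, it follows that
$$\int_j^{j+1}\big|S_a-2b_j\mathbf 1_{[j,j+1/2]}\big|\le C/j\qquad(s_*\le j<n). \tag{4}$$

*Item 2.* We use first-order sigma-delta quantization, see [19]. If $|x|\le2$, then one of $x\pm1$ lies in $[-1,1]$. We can therefore choose $b_n,\dots,b_{16n-1}$ successively so that $|\sum_{n\le i<j}b_i-\int_n^jB|\le1$ for every integer $j\in[n,16n]$. The claim follows from (4), because $\sum_{n\le j<16n}1/j\le15$ and $|S_a-B|\le3$.

*Item 3.* Here $|a-a'|\le2^{1-n/2}$. The right-hand side of (2) has an absolute Lipschitz constant $L$, so Gronwall's inequality gives
$$|S_a(s)-S_{a'}(s)|\le2s\,e^{Ls}|a-a'|.$$
Choose $\theta$ with $e^{L\theta}\le2^{1/4}$. The range $s\le\theta n$ then contributes at most $4n^22^{-n/4}\le C2^{-n/8}$. The remaining range is covered by at most $n$ intervals $[j,j+1]$ with $j>\theta n/2$. As $a$ and $a'$ have the same word, (4) bounds its contribution by $C\omega(\theta n)$. ∎

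### 5.3 An Exact Cosine Representation

The next theorem is the core of the construction. We sweep repeatedly through a growing range of frequencies. Each sweep inserts new frequencies of the target and corrects the errors of the earlier sweeps. These errors include the disturbance that newly chosen signs cause in the past of the signal.

**Theorem 3.** *There is a signature with the following property. For every even $H\in C_c^\infty(\mathbb R)$, there is a chain $z$ on $[0,\infty)$ with this signature such that $\log(1+|z(r)|)=o(r)$ as $r\to\infty$ and*
$$H(\tau)=\int_0^\infty z_1(r)\cos(z_2(r)\tau)\,e^{-r}\,dr\qquad(|\tau|\le1).$$

*Proof.* For $f\in L^1(\mathbb R)$, write $\mathcal Tf(\tau)=\int f(\eta)\cos(\eta\tau)\,d\eta$. Throughout, $|\tau|\le1$. By Fourier inversion, there are real even Schwartz functions $g$ and $k$ with $\mathcal Tg=H$ and $\mathcal Tk=1$ on $[-1,1]$. Since $k$ is even,
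$$\mathcal T[k(\cdot-\xi)](\tau)=\cos(\xi\tau)\qquad(\xi\in\mathbb R). \tag{5}$$
Choose a positive nonincreasing function $\kappa$ on $[0,\infty)$ that decays faster than every power and satisfies $|g(\eta)|,|k(\eta)|,|k'(\eta)|\le\kappa(|\eta|)$. Extend it by $\kappa(0)$ to negative arguments.

*Step 1: Weights and frequencies.* By Lemma 5, we can choose $\rho$ such that, for large $s$,
$$\rho(s)\le\min\Big\{\sqrt{\log s},\ -\frac{\log\kappa(s^{1/4}/4)}{\log s}\Big\}.$$
Put $\omega(s)=\exp(-\int_1^s\rho(x)\,dx/x)$ for $s\ge1$, and $\omega=1$ on $[0,1]$. Let $s_q=16^q$ and $\omega_q=\omega(s_q)$.

Since $\rho\to\infty$, the weight $\omega$ decays faster than every power. On the other hand, $\omega(s)\ge s^{-\rho(s)}$. Together with the bounds on $\rho$, this gives, for large $q$,
$$\kappa(2^{q-1})\le\omega_{q+1},\qquad 2^{-s_q/8}\le\omega_q,\qquad \frac{\omega_q}{\omega_{q+1}}=2^{o(q)},\qquad\frac{\omega(\theta s_q)}{\omega_q}=2^{o(q)}. \tag{6}$$

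The frequency is
$$\xi(s)=s^{1/4}\cos\Big(\frac{\pi\log s}{\log16}\Big).$$
It satisfies $\xi(s_q)=(-2)^q$. Moreover, $|\xi|\le2^{q+1}$ on $[1,s_{q+1}]$, and $|\xi'|\le2\cdot8^{-q}$ on $[s_q,s_{q+1}]$.

*Step 2: The induction.* Several inequalities below hold for all $q$ beyond a threshold that depends only on $\kappa$, $\omega$ and the absolute constants of Lemma 6. Fix $q_0$ beyond these thresholds and put $s_*=s_{q_0}$. Then choose $\varepsilon\in(0,1]$ with $\varepsilon\kappa(0)\le4^{q_0}\omega_{q_0}$.

For $q\ge q_0$, we construct nested cells $I_q$ of level $s_q$, points $a_q\in I_q$, and integrable, piecewise continuous functions $g_q$ such that
$$\varepsilon H(\tau)-\int_{s_*}^{s_q}S_{a_q}\,\omega\cos(\xi\tau)\,ds=\mathcal Tg_q(\tau), \tag{7}$$
$$\sup|g_q|\le4^q\omega_q. \tag{8}$$
We start with $I_{q_0}=[-1,1]$, $a_{q_0}=0$ and $g_{q_0}=\varepsilon g$.

Given stage $q$, let $g_q^\flat=g_q\mathbf 1_{[-2^q,2^q]}$, and define
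$$B(s)=(-1)^{q+1}\,\frac{g_q^\flat(\xi(s))\,\xi'(s)}{\omega(s)}\qquad(s_q\le s\le s_{q+1}).$$
By (8) and (6), $|B|\le2^{1-q}\omega_q/\omega_{q+1}\le1$ for large $q$. As $\xi$ runs from $(-2)^q$ to $(-2)^{q+1}$, substitution gives
$$\int_{s_q}^{s_{q+1}}B\,\omega\cos(\xi\tau)\,ds=\mathcal Tg_q^\flat(\tau). \tag{9}$$

Let $I_{q+1}\subset I_q$ be the cell that Lemma 6(2) provides for $B$, and pick $a_{q+1}\in I_{q+1}$. The error of this stage is
$$E_q=\begin{cases}S_{a_q}-S_{a_{q+1}}&\text{on }[s_*,s_q),\\ B-S_{a_{q+1}}&\text{on }[s_q,s_{q+1}].\end{cases}$$
Set
$$e_q(\eta)=\int_{s_*}^{s_{q+1}}E_q(s)\,\omega(s)\,k(\eta-\xi(s))\,ds,\qquad g_{q+1}=g_q-g_q^\flat+e_q .$$
By (5), $\mathcal Te_q(\tau)=\int E_q\,\omega\cos(\xi\tau)\,ds$. Combined with (9), this proves (7) at stage $q+1$.

*Step 3: The error bound.* Fix $\eta$ and write $\bar\kappa=\kappa(|\eta|-2^{q+1})$. For $s\le s_{q+1}$, both $|k(\eta-\xi(s))|$ and $|k'(\eta-\xi(s))|$ are at most $\bar\kappa$.

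On $[s_q,s_{q+1}]$, the primitive of $E_q$ that vanishes at $s_q$ is bounded by $C$. Integration by parts bounds the contribution of this interval to $|e_q(\eta)|$ by
$$C\bar\kappa\Big(\omega_q+\int_{s_q}^{s_{q+1}}\big(|\omega'|+\omega_q|\xi'|\big)\,ds\Big)\le C\,2^q\omega_q\bar\kappa .$$
The interval $[s_*,s_q)$ is empty if $q=q_0$. Otherwise, Lemma 6(3) bounds its contribution by $C(2^{-s_q/8}+\omega(\theta s_q))\bar\kappa$. By (6), we conclude that, for large $q$,
$$|e_q(\eta)|\le C\,2^q\omega_q\,\kappa(|\eta|-2^{q+1}), \tag{10}$$
with an absolute constant $C$.

Unrolling the recursion gives
$$g_{q+1}=\mathbf 1_{\{|\eta|>2^q\}}\Big(\varepsilon g+\sum_{j=q_0}^{q-1}e_j\Big)+e_q. \tag{11}$$
If $|\eta|>2^q$ and $j\le q-2$, then $|\eta|-2^{j+1}>2^{q-1}$. Hence (10) and (6) imply
$$\sup|g_{q+1}|\le\Big(1+C\sum_{j\ge0}2^j\omega_j\Big)\omega_{q+1}+C\kappa(0)\big(2^{q-1}\omega_{q-1}+2^q\omega_q\big).$$
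The series converges. The right-hand side does not depend on $q_0$ or $\varepsilon$, and it equals $2^{q+o(q)}\omega_{q+1}$. It is thus at most $4^{q+1}\omega_{q+1}$ for large $q$. This proves (8) at stage $q+1$ and completes the induction.

*Step 4: The limit.* By (10), $\|e_j\|_{L^1}=O(4^j\omega_j)$, which is summable. So (11) and dominated convergence give $g_q\to0$ in $L^1$. The cells $I_q$ shrink to a point $a$, and $S_{a_q}\to S_a$ pointwise. Since $\omega$ is integrable, we may pass to the limit in (7):
$$\varepsilon H(\tau)=\int_{s_*}^\infty S_a(s)\cos(\xi(s)\tau)\,\omega(s)\,ds .$$
Substitute $r=\int_{s_*}^s\rho(x)\,dx/x$, so that $\omega(s)=\omega(s_*)e^{-r}$ and $ds=(s/\rho)\,dr$. We obtain the asserted formula with
$$z_1=\varepsilon^{-1}\omega(s_*)\,S_a(s)\,\frac{s}{\rho(s)},\qquad z_2=\xi(s).$$

It remains to exhibit the chain. Start from the chain of $\rho$. Using the operations of Sect. 3, adjoin the constants, $1/\rho$, the functions occurring in the formulas for $\xi$ and $\lambda_\pm$, the solution of (2) together with $\cos(20\pi v_a)$ and $\sin(20\pi v_a)$, the factors of $S_a$, and finally $z_1$. This is a chain in $s$ whose signature is independent of $H$ and whose members are $O(s)$. Since $d/dr=(s/\rho)\,d/ds$, it is also a chain in $r$ with a fixed signature. Finally, $\rho\to\infty$ implies $\log s=o(r)$, which gives the growth bound. ∎

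### 5.4 Every Function in $\mathcal E$ Is a Moment

The measure $e^{-r}dr$ in Theorem 3 does not depend on time, whereas the law of a diffusion started at a point does. We use Lemma 3 to remove this dependence exactly.

Let $W$ be a scalar Wiener process, and let $P_j$ be the Legendre polynomials. Put
$$N^{(j)}_t=\sqrt{2j+1}\;t^4\int_0^tP_j(2s/t-1)\,dW_s\quad(1\le j\le4),\qquad \Xi_t=(t,W_t,N_t^{(1)},\dots,N_t^{(4)}),$$
with $\Xi_0=0$. Let $U_t$ consist of $t$, the constants $\sqrt{2j+1}$, and the integrals $\int_0^ts^l\,dW_s$ for $0\le l\le4$. Then $U$ solves a rational SDE, and $\Xi_t$ is a polynomial in $U_t$ with rational coefficients. By orthogonality, for each $t>0$ the variables $W_t,N_t^{(1)},\dots,N_t^{(4)}$ are independent centered Gaussians, and each $N^{(j)}_t$ has variance $t^9$.

**Lemma 7 (A time-independent weight).** *For every $\delta>0$, there is a chain on an open set containing $\Xi_t$ for all $t\ge0$, with a signature independent of $\delta$. It has members $K$ and $r\ge0$ that, evaluated at $\Xi_t$, satisfy the following.*

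1. *All members of the chain have moments of all orders that are locally bounded in $t$, and $\mathbb Ee^{r/2}\le2$.*
2. *At $t=0$ we have $K=0$. For $t>0$ and continuous $f$ with $\log(1+|f(r)|)=o(r)$,*
$$\mathbb E[Kf(r)]=e^{-\delta^2/t}\int_0^\infty f(r)\,e^{-r}\,dr .$$

*Proof.* In the variables $(t,w,n_1,\dots,n_4)$, define
$$V=t^9+(w-\delta)^{18},\qquad\mu=\frac{t^9}V,\qquad R=\frac{n_1^2+n_2^2}{2V},\qquad r=\frac{n_3^2+n_4^2}{2V},$$
$$\frac1y=2+\frac{t^8(\delta^2-w^2/2)}{V},\qquad \Delta=1-y(1+i\mu)R,\qquad M=y\operatorname{Im}\frac{(1+i\mu)e^{-iR}}{\Delta}.$$

For $t>0$, write $x=(w-\delta)/\sqrt t$, so that $1/\mu=1+x^{18}$ and $0<\mu\le1$. The identity
$$\delta^2-w^2/2=(w-2\delta)^2/2-(w-\delta)^2$$
gives $1/y\ge2-\mu x^2\ge1$. Hence $0<y\le1$. The distance from $1$ to the line $(1+i\mu)\mathbb R$ is at least $\mu/2$, so $|\Delta|\ge\mu/2$. At the origin, $V=\delta^{18}$, $y=1/2$, $\Delta=1$ and $M=0$.

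All these functions are therefore defined on the union of $\{t>0\}$ and a small ball around the origin. They belong to a chain of fixed signature, and so does
$$K=c_0^{-1}\mu^2(2+r)^{1/18}M,\qquad\text{where }c_0=\sqrt{\pi/2}\;e^{-2}\int_{\mathbb R}e^{-x^{18}}dx .$$

(1) Given $W_t$, the variables $R$ and $r$ are independent and exponential with mean $\mu\le1$. In particular, $\mathbb Ee^{r/2}\le2$. Since $|\Delta|\ge1/2$ when $R\le1/2$,
$$\mathbb E\big[|\Delta|^{-p}\mid W_t\big]\le2^p+(2/\mu)^pe^{-1/(2\mu)},$$
which is bounded uniformly in $\mu$. Next, $1/V\le t^{-9}$ always, and $1/V\le(2/\delta)^{18}$ unless $|W_t|>\delta/2$. The latter event has probability at most $2e^{-\delta^2/(8t)}$, so the moments of $1/V$ are bounded in $t$. Every member of the chain is bounded by a polynomial in $|\Xi_t|$, $1/V$ and $1/|\Delta|$.

(2) By Lemma 3 with $a=i$,
$$\mathbb E[M\mid W_t=w,\ r]=y\,\chi(\mu y)=\frac\pi\mu\exp\Big(-\frac2\mu-\frac{\delta^2}t+\frac{w^2}{2t}\Big).$$
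The last term cancels the exponent in the Gaussian density of $W_t$. The conditional density of $r$ is $\mu^{-1}e^{-r/\mu}$, and $dw=\sqrt t\,dx$. Part 1 justifies the use of Fubini's theorem, which gives
$$\mathbb E[Kf(r)]=\frac{\sqrt{\pi/2}}{c_0}\,e^{-\delta^2/t}\int_0^\infty f(r)\,(2+r)^{1/18}\int_{\mathbb R}e^{-(2+r)(1+x^{18})}\,dx\,dr .$$
Rescaling $x$ by $(2+r)^{1/18}$ proves the claim. ∎

We can now prove the main result.

**Theorem 4 (Exact universality).** *There is a rational SDE of degree at most two, driven by a scalar Wiener process, with the following property. For every $h\in\mathcal E$, there is an admissible real initial state such that*
$$\mathbb E\big[X^{(1)}_t\big]=h(t)\qquad\text{for all }t\ge0 .$$

*Proof.* Let $h=O(e^{-c/t})$. For $k\ge1$, we use the standard interpolation inequality
$$|h^{(k)}(t)|\le C_k\big(\ell^{-k}\sup|h|+\ell^k\sup|h^{(2k)}|\big),$$
with suprema over $[t-\ell,t]$. For small $t$ we may take $\ell=e^{-c/(2kt)}$, which gives $h^{(k)}(t)=O(e^{-c/(2t)})$. Choose $\delta>0$ with $\delta^2<c/2$. Then $\tilde h=e^{\delta^2/t}h$ extends smoothly to $[0,\infty)$, and its Taylor series at $0$ vanishes.

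Let $D$ be the function that Lemma 5 provides for $\tilde h$. Define
$$H(\tau)=(\tilde he^{-D})(-\log|\tau|)\quad\text{for }0<|\tau|\le1,\qquad H(\tau)=0\quad\text{otherwise}.$$
This function is even and has compact support. It is smooth at $\pm1$ because $\tilde h$ vanishes to infinite order at $0$. For $\tau=e^{-t}$ we have $d/d\tau=-e^t\,d/dt$, so $H^{(k)}(\tau)=O(e^{kt-t^2/2})\to0$ as $\tau\downarrow0$. Hence $H$ is also smooth at $0$.

Let $z$ be the chain that Theorem 3 provides for $H$. Extend the chain of Lemma 7 by $z(r)$, by the chain of $D(t)$, and by the factors and the value of
$$F_1=e^{D(t)}\,K\,z_1(r)\cos\big(z_2(r)\,e^{-t}\big).$$
The resulting chain $F$ has a signature independent of $h$. By Lemma 1, the process $(U_t,F(\Xi_t))$ solves one fixed rational SDE with scalar noise, and its initial state is deterministic.

For each $p$ we have $|z(r)|^p\le C_pe^{r/2}$. Lemma 7(1) and Hölder's inequality therefore show that the initial state is admissible. For $t>0$, Lemma 7(2) and Theorem 3 give
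$$\mathbb E\,F_1(\Xi_t)=e^{D(t)}\,e^{-\delta^2/t}\,H(e^{-t})=h(t).$$
At $t=0$, both sides vanish.

Finally, Lemma 2 reduces the degree to two. This preserves admissibility, the noise, and the coordinate $F_1$, which we list first. ∎

Combining Theorem 4 with Proposition 1, we obtain the following characterization.

**Corollary 2.**

1. *For every moment function $m$, the moment functions with the same Taylor series at $0$ are exactly the functions $m+h$ with $h\in\mathcal E$.*
2. *For every $t_0>0$, a function on $[t_0,\infty)$ is the restriction of a moment function if and only if it is smooth. The SDE of Theorem 4 realizes all such functions.*

*Proof.* Item 1 holds because moment functions form a vector space and members of $\mathcal E$ have a vanishing Taylor series at $0$. For item 2, every smooth function on $[t_0,\infty)$ has a smooth extension to $[0,\infty)$ that vanishes near $0$. ∎

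*Remark 2.* The degree and the number of noises in Theorem 4 are both optimal. SDEs of degree one have exponential polynomials as moments, and without noise every moment is analytic.

*Remark 3.* No universal SDE can have a mean that is locally bounded as a function of time and initial state. Otherwise, let $M_j$ bound $|\mathbb E X^{(1)}_j|$ over the admissible states with $|\mathbf x|\le j$. A function $h\in\mathcal E$ with $h(j)>M_j$ for all integers $j\ge1$ would not be realized.

## 6 Conclusion

We described the moment functions of polynomial SDEs up to their Taylor series at the origin. Two moment functions with the same series differ by a smooth function of size $O(e^{-c/t})$, and one quadratic SDE with scalar noise realizes every such difference. Any language of closed forms that covers all polynomial SDEs with real admissible initial states must therefore express every smooth function on $[1,\infty)$. For rational data, we showed that closed forms analytic for $t>0$ cannot be recognized algorithmically, even when only one planar block departs from the pro-solvable condition.

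**Limitations.** The universal SDE has a large dimension, in part inherited from [5], and its noise is degenerate. Its initial states are in general not computable, and we do not claim that all of them are admissible. We do not characterize the Taylor series that occur, beyond the formula in Proposition 1. The undecidability result concerns one moment from a given initial state.

**Future work.** Is it decidable whether all Taylor coefficients $\mathcal A^kf(\mathbf x)$ vanish? Theorem 1 does not settle this, since they vanish in both of its cases. It would also be useful to know how much of Theorems 1 and 4 survives for elliptic noise or on a compact state space.
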